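\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Black-box defenses for nonparametric regression:\\ Minimax rate and the geometry of the attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
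In a fixed dimension, the minimax risk of regression under future $X$-attacks is the sum of a standard estimation term and an irreducible attack term, whatever the shape of the perturbation set. We ask whether this benchmark can be reached in high dimension by a defense that evaluates an already fitted model at points of its choice. Randomized smoothing, its adaptive variants, and input purification are defenses of this kind.

Suppose that the fitted model has standard $L_q$-error $\epsilon$ and that the best possible adversarial $L_q$-loss is $\delta$, where $1\le q<\infty$. With unrestricted access to the model, the minimax loss is at most $\delta+2\epsilon$. We prove that with polynomially many evaluations it is $\min\{1,\epsilon+\kappa\delta\}$ up to logarithmic factors, where $\kappa$ is the Banach--Mazur distance from the attack norm to the Euclidean norm. This holds for all $\ell_p$-attacks under the uniform design, where $\kappa=d^{|1/2-1/p|}$, and for every norm under a suitable Gaussian design. Gaussian smoothing with three evaluations attains the rate, so it is nearly optimal among all such defenses, however adaptive or nonlinear. A dimension-free guarantee against $\ell_\infty$-attacks requires $\exp(cd^{1/3})$ evaluations, and $\exp(C\sqrt d\log d)$ suffice.
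\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A model that predicts well on typical inputs may fail on inputs that an adversary has changed only slightly \citep{Szegedy2014,Goodfellow2015}. Retraining a large model is expensive, so much effort has gone into defenses that keep the model as it is and change only how it is used at prediction time. The best known is randomized smoothing, which aggregates the outputs at noisy copies of the input \citep{Lecuyer2019,Cohen2019}. Its guarantees are dimension-free for Euclidean attacks but lose a factor $\sqrt d$ for $\ell_\infty$-attacks. More elaborate proposals purify the input with a generative model \citep{Nie2022}, choose the noise adaptively \citep{Lyu2024}, or optimize over the input at test time. An empirical study of defenses of the last kind found little gain \citep{Croce2022}. It has not been clear whether a better one is waiting to be found.

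Minimax theory supplies a benchmark for this question. For a $\beta$-H\"older regression function and an attack of magnitude $r$, \citet{PengYang2025} proved that the minimax adversarial $L_q$-risk, $1\le q<\infty$, has order
\begin{equation}\label{eq:PY}
 n^{-q\beta/(2\beta+d)}+r^{q(1\wedge\beta)}.
\end{equation}
The first term is the standard minimax risk. The second would be incurred even if the regression function were known. Under a mild condition, the shape of the perturbation set does not enter. \citet{Peng2026} then showed that smoothing an arbitrary fitted model gives a bound of the same form: its adversarial squared loss is at most a constant times the sum of the model's standard error and the ideal adversarial loss. Both papers hold $d$ fixed, and all norms are then equivalent.

The two-term bound remains true in every dimension and for every norm, with absolute constants, if one may solve an optimization problem involving the values of the fitted model on the whole domain; see \eqref{eq:plugin} below. A practical defense sees only a limited number of these values. We therefore ask: how close to the two-term benchmark can a defense come with a given number of model evaluations, and what property of the attack determines the answer?

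\subsection{Contributions}

We determine the minimax loss of black-box defenses up to logarithmic factors. Let the fitted model have standard error $\epsilon$, and let the ideal adversarial loss be $\delta$. For any budget between three and quasi-polynomially many evaluations, the minimax loss has order
\[
 \min\{1,\ \epsilon+\kappa\delta\}
\]
up to a power of $\log d$. Here $\kappa$ is the smallest factor within which the perturbation set can be approximated by an ellipsoid. The upper bound holds for every norm and every log-concave design. The lower bound holds for every $\ell_p$-norm under the uniform design on the cube, and for every norm under a Gaussian design matched to it. So the shape of the attack, which is absent from \eqref{eq:PY}, enters through a single number once evaluations are limited.

The lower bound is the main result. The defense may randomize privately, choose its queries adaptively, know the design, and use unlimited computation. For $\ell_\infty$-attacks and any defense with a polynomial budget, we construct a $[0,1]$-valued regression function that no attack changes by more than $O(\log^{3/2}d/\sqrt d)$, and a model that equals it outside a set of probability $d^{-9}$, for which the defended model has adversarial loss at least $1/100$.

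The model is a maximum of many terms, each supported on a small random polytope from which a negligible piece has been cut. The adversary moves the input into the piece cut from its own polytope. That term then disappears, and what remains looks like an ordinary point covered by no term. Nearby queries stay in the removed piece, and distant queries miss the polytope.

The matching upper bound is attained by the median of three noisy evaluations. We also show that a dimension-free guarantee becomes possible with $d^{O(\kappa^2)}$ evaluations, and with $d^{O(\sqrt d)}$ for $\ell_\infty$-attacks on the cube.

\subsection{Other related work}

Three lines of work are close to ours.

The first concerns the limits of smoothing. \citet{Blum2020}, \citet{Kumar2020} and \citet{Yang2020} proved that smoothing guarantees against $\ell_p$-attacks lose a factor $d^{1/2-1/p}$ when $p>2$; the last paper derives this from the cotype of the norm. These results concern noise distributions chosen independently of the model. They leave other defenses open and give no obstruction for $p<2$. Our lower bound concerns the actual loss of every defense, and it shows a polynomial loss on both sides of $p=2$. The procedure in our upper bound combines median smoothing \citep{Chiang2020} with denoised smoothing \citep{Salman2020,Carlini2023}. What we add to it is a comparison with the ideal loss that has the right dependence on the norm and the dimension. For Euclidean attacks, \citet{LangeVasilyan2025} bound the effect of smoothing a classifier in terms of its noise sensitivity, and \citet{Goldwasser2022} use smoothing to neutralize backdoors.

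The second concerns local correction of functions. \citet{Feige2015} give efficient robust inference when each input has few possible corruptions. Query lower bounds for local Lipschitz filters appear in \citet{Awasthi2015} and \citet{Lange2025}. Such filters must produce a function that is Lipschitz everywhere on a discrete grid, whereas we require only a small average loss. Our random polytopes are continuous relatives of the random DNF formulas of \citet{Talagrand1996}, which \citet{Belovs2016} used against adaptive monotonicity testers.

The third develops the minimax theory around \eqref{eq:PY}. It includes sup-norm loss \citep{PengYang2024}, interpolating estimators \citep{PengYang2026}, Sobolev classes \citep{Hou2026}, and classification \citep{Zhang2026}. These papers do not restrict access to the fitted model.

\subsection{Organization}

Section~\ref{sec:setup} defines the losses and the class of defenses. Section~\ref{sec:rate} states the minimax rate and describes two defenses. Section~\ref{sec:proof} proves the lower bound, and Section~\ref{sec:discuss} discusses its scope. The upper bounds are proved in the Appendix.

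\section{Problem setup}\label{sec:setup}

\subsection{Notation}

Throughout, $d\ge2$ and $1\le q<\infty$. The symbols $c,C$ denote positive absolute constants, and $c_q,C_q$ depend only on $q$. None of them depends on the dimension or the attack. We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $B_p(r)\triangleq\{v\in\R^d:\|v\|_p\le r\}$. For a function, $\|\cdot\|_q$ is the $L_q$-norm under the design distribution. The support function of a compact set $K$ is $h_K(w)\triangleq\max_{v\in K}\ip wv$. Suprema of Borel functions over perturbation sets are universally measurable, and we integrate them with respect to completed measures.

\subsection{Model and data}

Consider independent observations $Y_i=f(X_i)+\xi_i$, $i=1,\dots,n$, with $\E(\xi_i\mid X_i)=0$. The inputs have a known distribution $\mu$ with a log-concave density and support $\Omega\subseteq\R^d$. The regression function belongs to the set $\cM$ of Borel functions from $\Omega$ to $[0,1]$. Some method has produced from these data a \emph{pilot} estimator $\tilde f\in\cM$. We condition on the sample and treat $\tilde f$ as a fixed function, about which we know only that $\|\tilde f-f\|_q$ is small.

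\subsection{Adversarial $L_q$-losses}

Let $K\subset\R^d$ be a ball of some norm, that is, an origin-symmetric compact convex set with nonempty interior. The adversary may replace a future input $x$ by any point of
\[
 A(x)\triangleq(x+K)\cap\Omega .
\]
A predictor $g(x')=g(x',U)$ may use a random seed $U$ that the adversary does not see. Its loss is
\begin{equation}\label{eq:loss}
 L_{A,q}(g,f)\triangleq\Big\{\E_X\sup_{x'\in A(X)}\E_U\big|g(x',U)-f(X)\big|^q\Big\}^{1/q},\qquad X\sim\mu .
\end{equation}
For an estimator $\hat f$ that uses no seed, the expectation of $L_{A,q}^q(\hat f,f)$ over the sample is the risk $R_{A,q}(\hat f,f)$ of \citet{PengYang2025}. By Jensen's inequality, replacing $g$ by its mean over $U$ does not increase the loss. The \emph{ideal loss} is
\[
 L^*_{A,q}(f)\triangleq\inf_{g\in\cM}L_{A,q}(g,f).
\]

Minkowski's inequality gives
\begin{equation}\label{eq:triangle}
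 |L_{A,q}(g,f)-L_{A,q}(g,\tilde f)|\le\|\tilde f-f\|_q .
\end{equation}
Hence any $g$ that minimizes $L_{A,q}(\cdot,\tilde f)$ to within $\rho>0$ satisfies
\begin{equation}\label{eq:plugin}
 L_{A,q}(g,f)\le L^*_{A,q}(f)+2\|\tilde f-f\|_q+\rho .
\end{equation}
This is the $L_q$ form of the plug-in argument of \citet{PengYang2024}. It shows that any larger loss is due to limited access to the pilot.

\subsection{Basic definitions}

\begin{definition}[Black-box defense]\label{def:defense}
A defense with budget $Q$ receives a point $x'\in\Omega$ and a seed $U$. It evaluates $\tilde f$ at $Q$ points of $\Omega$, each a Borel function of $x'$, $U$ and the earlier answers. It returns a number $D\tilde f(x',U)\in[0,1]$, which is a Borel function of $x'$, $U$ and all the answers. The set of these defenses is denoted by $\cD(Q)$.
\end{definition}

Evaluations made before $x'$ is seen count towards the budget. For $\delta,\epsilon\in[0,1]$, the minimax loss is
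\[
 V_{A,q}(\delta,\epsilon,Q)\triangleq\inf_{D\in\cD(Q)}\ \sup\Big\{L_{A,q}(D\tilde f,f):\ f,\tilde f\in\cM,\ L^*_{A,q}(f)\le\delta,\ \|\tilde f-f\|_q\le\epsilon\Big\}.
\]

\begin{definition}[Banach--Mazur distance]\label{def:BM}
Let $\kappa=\kappa(K)$ be the least number for which some centered ellipsoid $E$ satisfies $\kappa^{-1}E\subseteq K\subseteq E$. Such an $E$ is called a distance ellipsoid of $K$.
\end{definition}

It is classical that $1\le\kappa\le\sqrt d$, and that $\kappa(B_p(r))=d^{|1/2-1/p|}$ with a Euclidean ball as distance ellipsoid \citep{Tomczak1989}.

A lower bound needs some relation between the attack and the design. For example, if $K\supseteq\Omega-\Omega$, the best predictor is constant and one random query has loss at most $\epsilon+2\delta$. We use the following two settings.

\begin{assumption}\label{ass:setting}
One of the following holds.
\begin{description}
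\item[(U)] $\mu$ is uniform on $[-1,1]^d$, and $K=B_p(r)\subseteq B_2(1)$ with $1\le p\le\infty$ and $r>0$.
\item[(G)] $K$ is a ball of an arbitrary norm, and $\mu=N(0,S)$, where $\{v:v^\top S^{-1}v\le1\}$ is a distance ellipsoid of $K$.
\end{description}
We put $\gamma=3/2$ in case (U) with $p\ge2$, and $\gamma=7/2$ otherwise.
\end{assumption}

\section{Minimax rate of black-box defenses}\label{sec:rate}

\begin{theorem}[Minimax rate]\label{theo:main}
Under Assumption~\ref{ass:setting}, for all $Q\ge3$ and $\delta,\epsilon\in[0,1]$,
\begin{equation}\label{eq:main}
 c_q\min\Big\{1,\ \epsilon+\frac{\kappa\,\delta}{\log^{\gamma}(dQ)}\Big\}\ \le\ V_{A,q}(\delta,\epsilon,Q)\ \le\ C_q\min\{1,\ \epsilon+\kappa\,\delta\}.
\end{equation}
The upper bound holds for every $K$ and every log-concave $\mu$.
\end{theorem}

Comparison with \eqref{eq:plugin} shows where limited access is costly. The estimation term is unchanged, and the attack term is multiplied by $\kappa$. The cost is present even when $\epsilon=0$, so a more accurate pilot does not remove it.

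Additional evaluations help very little. For $\ell_p$-attacks, raising the budget from $3$ to $\exp(d^{o(1)})$ leaves the multiplier at $d^{|1/2-1/p|-o(1)}$. Only $p=2$ avoids a polynomial loss, and $\ell_1$-attacks are as costly as $\ell_\infty$-attacks. This is consistent with the dimension-free $\ell_1$ certificates of randomized smoothing, which bound the variation of the smoothed model but not the bias that smoothing introduces.

\begin{remark}
The proof of the lower bound also covers queries that return the germ of $\tilde f$ at the query point, and hence all derivatives that exist there. If the defense is also given $n$ labeled observations with a known noise law, the bound holds with $Q+n$ in place of $Q$. Indeed, the term $\kappa\delta$ comes from instances with $\tilde f=f$, where each observation can be simulated by one query; for this extension we take $\epsilon=0$.
\end{remark}

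\subsection{A minimax-optimal defense with three evaluations}\label{sec:three}

After a linear change of variables, which preserves log-concavity and all the losses, we may assume that
\begin{equation}\label{eq:position}
 \kappa^{-1}B_2(1)\subseteq K\subseteq B_2(1).
\end{equation}
For $y\in\R^d$, let $\mu_y$ be the probability measure proportional to $\exp(-\|z-y\|^2/2)\,\mu(dz)$. It is the conditional law of $X$ given $X+Z=y$, where $Z\sim N(0,I_d)$ is independent of $X$. In case (U) it is a product of truncated normal laws, and in case (G) it is Gaussian. On input $x'$, the defense $D_3$ proceeds as follows.
\begin{description}
\item[Step 1:] For $j=1,2,3$, independently draw $y_j\sim N(x',I_d)$ and then $z_j\sim\mu_{y_j}$.
\item[Step 2:] Return the median of $\tilde f(z_1),\tilde f(z_2),\tilde f(z_3)$.
\end{description}

\begin{theorem}[Minimax upper bound]\label{theo:upper}
For every $K$, every log-concave $\mu$, and all $f,\tilde f\in\cM$,
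\[
 L_{A,q}(D_3\tilde f,f)\le 9\,\|\tilde f-f\|_q+54\sqrt q\;\kappa\,L^*_{A,q}(f).
\]
\end{theorem}

The defense does not use $q$, $\delta$, $\epsilon$, or any smoothness of $f$. Its mean over the seed is an ordinary estimator with the same guarantee. For Euclidean attacks, it therefore turns a minimax estimator over any subclass of $\cM$ into one that is adversarially minimax up to a dimension-free factor. If the design is an unknown density on the cube between $\mu_{\min}$ and $\mu_{\max}$, one can run $D_3$ with the uniform law. This multiplies the bound by at most $(\mu_{\max}/\mu_{\min})^{1/q}$.

\subsection{The budget needed for a dimension-free guarantee}\label{sec:many}

The factor $\kappa$ arises because $D_3$ treats the pilot as roughly constant under $\mu_y$. With a larger budget, one can instead learn the pilot under $\mu_y$ and apply \eqref{eq:plugin} to that measure. We state the result for $q=2$.

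\begin{theorem}[Dimension-free upper bound]\label{theo:many}
For every $K$, every log-concave $\mu$, and every $\rho\in(0,1)$, there is a defense $D\in\cD(Q)$ with $\log Q\le C\rho^{-2}\kappa^2\log d$ such that
\[
 L_{A,2}(D\tilde f,f)\le 6\,\|\tilde f-f\|_2+9\,L^*_{A,2}(f)+18\rho\qquad\text{for all }f,\tilde f\in\cM .
\]
For $\ell_\infty$-attacks under the uniform design on the cube, one can take $\log Q\le C\rho^{-2}\sqrt d\,\log(d/\rho)$.
\end{theorem}

Fix a sufficiently small absolute constant $\rho$. Taking $\epsilon=0$ and $\delta=\rho$ in \eqref{eq:main} shows that, under Assumption~\ref{ass:setting}, this guarantee forces $\log^\gamma(dQ)\ge c\kappa$. Thus it can be met with a quasi-polynomial budget if and only if $\kappa$ is at most a power of $\log d$. For $\ell_\infty$-attacks in case (U) and large $d$, the smallest sufficient budget lies between $\exp(cd^{1/3})$ and $\exp(C\sqrt d\log d)$.

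\section{Proof of main results}\label{sec:proof}

The lower bound follows from a more explicit statement. Throughout this section, $Q\ge3$ and
\begin{equation}\label{eq:k}
 k\triangleq\lceil20q\log(dQ)\rceil,\qquad \eta\triangleq4e^{-k},\qquad \delta_0\triangleq C_0k^\gamma/\kappa ,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Since $dQ\ge6$, we have $Q\eta\le10^{-6}$ and $\sqrt\eta\le(dQ)^{-9q}\le10^{-6}$.

\begin{theorem}[Minimax lower bound]\label{theo:lower}
Under Assumption~\ref{ass:setting}, for every $D\in\cD(Q)$ there are $F,f\in\cM$ such that
\begin{description}
\item[(i)] $|F(x')-F(x)|\le\delta_0$ for all $x\in\Omega$ and $x'\in A(x)$;
\item[(ii)] $\mu(f\ne F)\le(dQ)^{-9q}$;
\item[(iii)] $L_{A,1}(Df,F)\ge1/100$ and $L_{A,1}(Df,f)\ge1/100$.
\end{description}
\end{theorem}

One may regard $F$ as a regression function that is robust everywhere and $f$ as a very accurate pilot. One may also regard $f$ as both the regression function and the pilot, with $F$ as a predictor showing that its ideal loss is small.

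Section~\ref{sec:hidden} reduces the theorem to properties of a single random term, and Section~\ref{sec:polytope} constructs the part of the term common to all cases. Sections~\ref{sec:cube} and~\ref{sec:general} construct the cuts. In case (U), they treat one convenient range of radii, and Section~\ref{sec:complete} passes to all smaller radii.

\subsection{Reduction to a single hidden term}\label{sec:hidden}

Let $\Lambda$ be a finite measure on a Euclidean space of parameters $\tau$, which we call terms. Each term has a function $\psi_\tau\in\cM$ and two closed sets $T_\tau,H_\tau\subseteq\Omega$, with $\psi_\tau=0$ outside $T_\tau$. The pilot will keep only the part of $\psi_\tau$ that lies in $H_\tau$. Let $\cG$ be a set of pairs $(x,\tau)$ with $\psi_\tau(x)=1$, and let an attack $y(x,\tau)\in A(x)$ be given for each such pair. All these objects are jointly Borel. Write $\M\triangleq\mu\otimes\Lambda$.

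\begin{lemma}\label{lem:hidden}
The conclusion of Theorem~\ref{theo:lower} holds if the following conditions are met.
\begin{description}
\item[(C1)] $\Lambda\{\tau:x\in T_\tau\}=1$ for every $x\in\Omega$, and $\M(\cG)\ge1/20$.
\item[(C2)] $|\psi_\tau(x')-\psi_\tau(x)|\le\delta_0$ for all $\tau$, $x$ and $x'\in A(x)$.
\item[(C3)] $\M\{(x,\tau):x\in T_\tau\setminus H_\tau\}\le\eta$.
\item[(C4)] For every Borel map $z:\Omega\to\Omega$,
$\ \M\{(x,\tau)\in\cG:\ z(y(x,\tau))\in T_\tau\cap H_\tau\}\le\eta$.
\end{description}
\end{lemma}

\begin{proof}
Let $\Pi$ be a Poisson process with intensity $\Lambda$, and define
\[
 F_\Pi\triangleq\max_{\tau\in\Pi}\psi_\tau,\qquad f_\Pi\triangleq\max_{\tau\in\Pi}\psi_\tau1_{H_\tau},
\]
where an empty maximum is $0$. By (C2), $F_\Pi$ satisfies (i). By (C3), $\E\,\mu(f_\Pi\ne F_\Pi)\le\eta$.

Write $y=y(x,\tau)$. For every $x$ and $\Pi$,
\begin{equation}\label{eq:twocases}
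\begin{split}
 \sup_{x'\in A(x)}\E_U|Df_\Pi(x')-F_\Pi(x)|\ \ge\ &\sum_{\tau\in\Pi}1_\cG(x,\tau)\,1_{\{F_{\Pi-\tau}(x)=0\}}\,\E_U|Df_\Pi(y)-1|\\
 &+1_{\{F_\Pi(x)=0\}}\int1_\cG(x,\tau)\,\E_U|Df_\Pi(y)|\,\Lambda(d\tau).
\end{split}
\end{equation}
To see this, note that the sum has at most one nonzero summand. If it has one, then $F_\Pi(x)=1$ and the second line vanishes. If $F_\Pi(x)=0$, the sum vanishes, and by (C1) the integral is taken over a set of measure at most $1$.

The Mecke formula states that $\E\sum_{\tau\in\Pi}h(\tau,\Pi-\tau)=\int\E h(\tau,\Pi)\,\Lambda(d\tau)$ for measurable $h\ge0$ \citep[Chapter~4]{LastPenrose2018}. Applying it to \eqref{eq:twocases} gives
\begin{equation}\label{eq:mecke}
 \E L_{A,1}(Df_\Pi,F_\Pi)\ge\int_\cG\E_{\Pi,U}\Big[1_{\{F_\Pi(x)=0\}}\big(|Df_{\Pi+\tau}(y)-1|+|Df_\Pi(y)|\big)\Big]\,d\M .
\end{equation}The functions $f_{\Pi+\tau}$ and $f_\Pi$ agree outside the closed set $T_\tau\cap H_\tau$. Suppose that the run of $D$ on $f_\Pi$ with input $y$ makes no query in this set. Then the two runs with the same seed coincide, and the expression in parentheses is at least $1$.

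For fixed $(\Pi,U)$, each of the $Q$ queries of the run on $f_\Pi$ is a Borel function of $y$ alone, so (C4) applies to it. Also, $\Prob\{F_\Pi(x)=0\}\ge e^{-1}$ by (C1). Hence
\[
 \E L_{A,1}(Df_\Pi,F_\Pi)\ge\frac1{20e}-Q\eta>0.018 .
\]
The loss is at most $1$, and $\Prob\{\mu(f_\Pi\ne F_\Pi)>\sqrt\eta\}\le\sqrt\eta$. Some realization therefore has $\mu(f_\Pi\ne F_\Pi)\le\sqrt\eta$ and $L_{A,1}(Df_\Pi,F_\Pi)\ge0.017$. This gives (ii) and, by \eqref{eq:triangle}, both parts of (iii).
\end{proof}

\subsection{Construction of random polytopes}\label{sec:polytope}

Let $\nu_-$ be a symmetric law with finite support in $\R^d$, let $R>0$, and let $m\ge2$ be an integer. Draw $\zeta_1,\dots,\zeta_m\sim\nu_-$ and $b_1,\dots,b_m\sim\mathrm{Unif}[-R,R]$, all independent. Define
\[
 T\triangleq\{z\in\Omega:\ip{\zeta_j}z\le b_j\text{ for all }j\},\qquad
 \psi(z)\triangleq1\wedge\Big(\frac mR\min_j\big(b_j-\ip{\zeta_j}z\big)\Big)_+ ,
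\]
and put $\Omega_0\triangleq\{z\in\Omega:|\ip\zeta z|\le R\text{ for all }\zeta\in\supp\nu_-\}$.

\begin{lemma}\label{lem:polytope}
For all $x\in\Omega$ and $x'\in A(x)$,
\begin{equation}\label{eq:one}
 2^m\Prob(x\in T)=1,\qquad 2^m\Prob\{\psi(x)=1\}\ge\frac14,\qquad |\psi(x')-\psi(x)|\le\frac mR\max_{\zeta\in\supp\nu_-}h_K(\zeta).
\end{equation}
For all $x,z\in\Omega_0$,
\begin{equation}\label{eq:two}
 2^m\Prob(x\in T,\ z\in T)\le\exp\Big(-\frac m{2R}\,\E_{\zeta\sim\nu_-}|\ip\zeta{z-x}|\Big).
\end{equation}
\end{lemma}

\begin{proof}
The variable $b_j-\ip{\zeta_j}x$ is symmetric and has a density bounded by $1/(2R)$. It is therefore nonnegative with probability $1/2$, and at least $R/m$ with probability at least $(1-1/m)/2$. This proves the first two claims. The third follows from the definition of $\psi$. For $x,z\in\Omega_0$, the $j$th constraint holds at both points with probability
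\[
 \E\,\frac{R-\max\{\ip\zeta x,\ip\zeta z\}}{2R}=\frac12\Big(1-\frac{\E|\ip\zeta{z-x}|}{2R}\Big),
\]
which gives \eqref{eq:two}.
\end{proof}

In both constructions below, a term consists of such a polytope and an independent random set $H$, and $\Lambda$ is $2^m$ times its law. The attack depends only on $x$ and the parameters of $H$. We write $\Prob$ for the joint law of these parameters and an independent $x\sim\mu$. By \eqref{eq:one}, an event $\mathcal B$ that does not involve the polytope satisfies
\begin{equation}\label{eq:integrate}
 \M(\mathcal B\cap\{x\in T\})=\Prob(\mathcal B),\qquad \M(\mathcal B\cap\{\psi(x)=1\})\ge\Prob(\mathcal B)/4 .
\end{equation}
In both constructions we assume $\delta_0<1$, that is, $\kappa>C_0k^\gamma$.

\subsection{Construction of cuts for the cube with $p\ge2$}\label{sec:cube}

Let $\mu$ be uniform on $[-1,1]^d$. Put $a\triangleq17\sqrt{k/d}$ and $r_0\triangleq ad^{1/p}/2$, and consider $K=B_p(r)$ with $r_0\le r\le2r_0$. Since $\sqrt d\ge\kappa>C_0k^{3/2}$, we have $a\le1/10$.

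Take $\nu_-$ uniform on $\{\pm e_1,\dots,\pm e_d\}$, $R=1$ and $m=40k$. Then $\Omega_0=\Omega$ and $T$ is a box. Draw $\sigma$ uniformly from $\{-1,1\}^d$, and set
\[
 H\triangleq\{z\in\Omega:\ip\sigma z\le ad/12\},\qquad \cG\triangleq\{\psi(x)=1\}.
\]
Define the attack $y\in\Omega$ coordinatewise by
\begin{equation}\label{eq:attack}
 x_i=y_i-a\sigma_i(1-y_i^2)/2 .
\end{equation}
The right side is an increasing bijection of $[-1,1]$ with derivative $1+a\sigma_iy_i$. Thus $y$ is well defined, and $\|y-x\|_\infty\le a/2$ shows that $y\in A(x)$.

Condition (C1) follows from \eqref{eq:one}. So does (C2), because $mr\le680k^{3/2}/\kappa\le\delta_0$. Hoeffding's inequality gives $\Prob(x\notin H)\le\exp(-a^2d/288)\le e^{-k}$, which proves (C3).

It remains to verify (C4). Given $\sigma$, the coordinates of $y$ are independent with densities $(1+a\sigma_iy_i)/2$. Consequently, $y$ is uniform on $\Omega$, and given $y$ the signs are independent with
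\begin{equation}\label{eq:posterior}
 \E(\sigma_i\mid y)=ay_i .
\end{equation}
Write $z=z(y)$. We split the event in (C4) into three cases.

\textsc{The case $\|y\|^2<3d/10$.} The variables $y_i^2$ lie in $[0,1]$ and have mean $1/3$. By \eqref{eq:integrate} and Hoeffding's inequality, this case contributes at most $e^{-d/450}\le e^{-k}$.

\textsc{The case $\|y\|^2\ge3d/10$ and $\|z-y\|_1\le d/10$.} Here $\ip yz\ge d/5$, so $\E(\ip\sigma z\mid y)\ge ad/6$ by \eqref{eq:posterior}. Hoeffding's inequality gives $\Prob(z\in H\mid y)\le\exp(-a^2d/288)$. By \eqref{eq:integrate}, the contribution is at most $e^{-k}$.

\textsc{The case $\|z-y\|_1>d/10$.} Here $\|z-x\|_1\ge d/10-ad/2\ge d/20$, so $\E|\ip\zeta{z-x}|\ge1/20$. Conditionally on $(x,\sigma)$, the points $x$ and $z$ are fixed and the polytope has its original law. By \eqref{eq:two}, the contribution is at most $e^{-m/40}=e^{-k}$.

The total is at most $3e^{-k}\le\eta$, as required.

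\subsection{Construction of cuts for a general norm}\label{sec:general}

We need two families of directions with the same covariance. The adversary should be able to move far along the first, but hardly at all along the second. They are supplied by a characterization of distance ellipsoids that goes back to \citet{Ader1938}; see also \citet{Grundbacher2024}. We include the short proof.

\begin{lemma}\label{lem:ader}
Suppose that \eqref{eq:position} holds with $\kappa=\kappa(K)$. There are symmetric laws $\nu_+$ and $\nu_-$, each supported on at most $2d^2$ unit vectors, that have the same covariance matrix and satisfy $\supp\nu_+\subseteq K$ and $h_K=1/\kappa$ on $\supp\nu_-$.
\end{lemma}

\begin{proof}
Let $S_+$ and $S_-$ be the sets of unit vectors at which $h_K$ equals $1$ and $1/\kappa$, respectively. They are compact and symmetric, and they are nonempty by the minimality of $\kappa$. Since $K\subseteq B_2(1)$, we have $S_+\subseteq K$.

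Suppose that the convex hulls of $\{ww^\top:w\in S_+\}$ and $\{ww^\top:w\in S_-\}$ are disjoint. By strict separation, and after subtracting a multiple of the identity, there is a symmetric matrix $N$ with $w^\top Nw>0$ on $S_+$ and $w^\top Nw<0$ on $S_-$. For small $t>0$, the function $h_t(w)\triangleq(\|w\|^2+t\,w^\top Nw)^{1/2}$ is the support function of an ellipsoid. On the unit sphere, $h_K\le1<h_t$ wherever $w^\top Nw>0$. On the remaining compact set, $h_K$ is bounded away from $1$, so $h_K<h_t$ there too if $t$ is small. The same argument gives $h_K>h_t/\kappa$ on the sphere. These strict inequalities contradict the minimality of $\kappa$.

The two convex hulls therefore share a matrix. By Carath\'eodory's theorem in the affine space of symmetric matrices of trace one, it is a convex combination of at most $d^2$ elements of either set. Adding random signs gives $\nu_+$ and $\nu_-$.
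\end{proof}

We treat the two remaining cases together.
\begin{itemize}
\item In case (G), change variables so that $\mu=N(0,I_d)$ and \eqref{eq:position} holds. Take $\nu_\pm$ from Lemma~\ref{lem:ader}.
\item For the cube with $p<2$, put $r_0\triangleq1$ and consider $K=B_p(r)$ with $r_0\le r\le2r_0$. Let $\nu_+$ be uniform on $\{\pm e_i\}$. The uniform law on $\{\pm d^{-1/2}\}^d$ has the same covariance $I_d/d$. By Carath\'eodory's theorem, so does a symmetric law $\nu_-$ on at most $2d^2$ of these vectors.
\end{itemize}
In both cases $\supp\nu_+\subseteq K$, and $h_K\le2/\kappa$ on $\supp\nu_-$. Define the seminorm $\|\cdot\|_\Sigma$ by
\[
 \|w\|_\Sigma^2\triangleq\E_{u\sim\nu_+}\ip uw^2=\E_{\zeta\sim\nu_-}\ip\zeta w^2 .
\]
The second expression shows that
\begin{equation}\label{eq:small}
 \|v\|_\Sigma\le2/\kappa\qquad\text{for all }v\in K .
\end{equation}

\textsc{The term.} Set
\[
 \ell\triangleq32k,\qquad\omega\triangleq2\pi\ell,\qquad R\triangleq2\sqrt k,\qquad m\triangleq\lceil64\omega^2R^2k\rceil .
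\]
Since $C_0$ is large and $\kappa>C_0k^{7/2}$, we have $\kappa\ge8\omega$ and $2m/(R\kappa)\le\delta_0$. The latter inequality and \eqref{eq:one} prove (C2). Draw $u_1,\dots,u_\ell\sim\nu_+$ and $\theta_1,\dots,\theta_\ell\sim\mathrm{Unif}[-\pi,\pi)$, all independent, and set
\[
 H\triangleq\Big\{z\in\Omega_0:\ \frac1\ell\sum_{j=1}^\ell\cos\big(\omega\ip{u_j}z-\theta_j\big)\le\frac12\Big\}.
\]
Under either design, $\mu\{x:\ip\zeta x>R\}\le e^{-R^2/2}$ for a unit vector $\zeta$. Hence $\Prob(x\notin\Omega_0)\le2d^2e^{-2k}\le e^{-k}$. At a fixed point, the cosines are independent and centered. Hoeffding's inequality gives $\Prob(x\notin H)\le e^{-k}+e^{-\ell/8}\le\eta$, which proves (C3).

\textsc{The attack.} Let $\Gamma=(\ip{u_i}{u_j})_{i,j}$, and call it regular if $\Gamma-I_\ell$ has Frobenius norm at most $1/2$. For $i\ne j$, \eqref{eq:small} gives $\E\ip{u_i}{u_j}^2=\E\|u_j\|_\Sigma^2\le4/\kappa^2$. Thus $\Gamma$ fails to be regular with probability at most $16\ell^2/\kappa^2\le1/100$.

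Let $t_j\in[-\pi,\pi)$ be congruent to $\theta_j-\omega\ip{u_j}x$ modulo $2\pi$. Put $\lambda\triangleq\Gamma^{-1}t/\omega$ if $\Gamma$ is regular, and $\lambda\triangleq0$ otherwise. Define
\[
 v\triangleq\sum_{j=1}^\ell\lambda_ju_j,\qquad y\triangleq x+v .
\]
We have $\|\lambda\|_1\le2\sqrt\ell\,\|t\|/\omega\le1$, so $v\in K$ and $\|v\|\le1$. If $\Gamma$ is regular, the attack aligns all the phases:
\begin{equation}\label{eq:aligned}
 \omega\ip{u_j}y\equiv\theta_j\pmod{2\pi},\qquad j=1,\dots,\ell .
\end{equation}
Write $u=(u_1,\dots,u_\ell)$. The vector $t$ is uniform and independent of $(x,u)$, so $(u,v)$ is independent of $x$. On the cube, $\|v\|_1\le1$ gives $\Prob(y\notin\Omega)\le1/2$. In the Gaussian case this probability is zero. Let
\[
 \cG\triangleq\{x\in\Omega_0,\ \Gamma\text{ is regular},\ y\in\Omega,\ \psi(x)=1\}.
\]
By \eqref{eq:integrate}, $\M(\cG)\ge(1-e^{-k}-1/100-1/2)/4\ge1/20$. This proves (C1).

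To verify (C4), write $z=z(y)$ and distinguish two cases.

\textsc{The case $\|z-y\|_\Sigma>1/(2\omega)$.} By \eqref{eq:small} and $\kappa\ge8\omega$, we have $\|z-x\|_\Sigma\ge1/(4\omega)$. On the event in (C4), both $x$ and $z$ lie in $\Omega_0$, so $|\ip\zeta{z-x}|\le2R$ on $\supp\nu_-$. Therefore
\[
 \E|\ip\zeta{z-x}|\ge\frac{\|z-x\|_\Sigma^2}{2R}\ge\frac1{32\omega^2R}.
\]
Conditioning on $(x,u,\theta)$ and applying \eqref{eq:two} bounds the contribution by $\exp\{-m/(64\omega^2R^2)\}\le e^{-k}$.

\textsc{The case $\|z-y\|_\Sigma\le1/(2\omega)$.} By \eqref{eq:aligned}, the event in (C4) now implies that $(y,u)$ belongs to
\[
 \mathcal E\triangleq\Big\{(y,u):\ y\in\Omega,\ \ \|z(y)-y\|_\Sigma\le\frac1{2\omega},\ \ \frac1\ell\sum_{j=1}^\ell\cos\big(\omega\ip{u_j}{z(y)-y}\big)\le\frac12\Big\}.
\]
Fix $y$ satisfying the first two conditions, and let $u\sim\nu_+^{\otimes\ell}$. Each cosine has mean at least $1-\omega^2\|z(y)-y\|_\Sigma^2/2\ge7/8$. Hoeffding's inequality gives
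\[
 (\mu\otimes\nu_+^{\otimes\ell})(\mathcal E)\le e^{-9\ell/128}\le e^{-2k}.
\]
Under $\Prob$, the variables $y$ and $u$ are dependent. However, given $(u,v)$, the law of $y$ restricted to $\Omega$ has a density $\varrho_v$ with respect to $\mu$, and $\int\varrho_v^2\,d\mu\le e$. Indeed, the integral equals $e^{\|v\|^2}$ in the Gaussian case, and $\varrho_v\le1$ on the cube. By the Cauchy--Schwarz inequality,
\[
 \Prob\{(y,u)\in\mathcal E\}=\E\int1_{\mathcal E}(y,u)\,\varrho_v(y)\,\mu(dy)\le\sqrt e\,e^{-k}.
\]
By \eqref{eq:integrate}, this bounds the contribution of the second case. The two contributions add up to less than $\eta$, which proves (C4).

\subsection{Completing the proofs}\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Suppose first that $\delta_0\ge1$. Take $t>0$ with $te_1\in K$, and let $F=f$ be the indicator that the integer part of $x_1/t$ is even. Then (i) and (ii) hold. If $x$ and $x+te_1$ both lie in $\Omega$, they have opposite values of $f$, and both can be presented as $x+te_1$. Their pointwise losses therefore add up to at least $1$. Writing $\mu$ also for the density, we obtain
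\[
 2L_{A,1}(Df,f)\ge\int\min\{\mu(x),\mu(x+te_1)\}\,dx .
\]
The right side tends to $1$ as $t\to0$, which gives (iii).

Now let $\delta_0<1$. Lemma~\ref{lem:hidden} and the two constructions prove the theorem in case (G), and on the cube for radii in $[r_0,2r_0]$. In case (U) we have $r\le r_0$, so $M\triangleq\lceil r_0/r\rceil$ satisfies $Mr\in[r_0,2r_0]$. Let $A'$ be the attack with radius $Mr$.

Take a continuous function that maps each of $M$ equal subintervals of $[-1,1]$ affinely onto $[-1,1]$, and let $W:\Omega\to\Omega$ apply it to every coordinate. The map $W$ preserves $\mu$ and is $M$-Lipschitz in $\ell_p$. It has $M^d$ affine inverse branches $W_J^{-1}$, each of which divides distances by $M$.

Define $D'\in\cD(Q)$ as follows. On input $x'$ and pilot $\tilde f$, it draws $J$ uniformly and runs $D$ with input $W_J^{-1}(x')$ and pilot $\tilde f\circ W$. If $X\sim\mu$, then $W_J^{-1}(X)\sim\mu$, and $W_J^{-1}$ maps $A'(X)$ into $A(W_J^{-1}(X))$. Moving the expectation over $J$ outside the supremum in \eqref{eq:loss} gives
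\[
 L_{A',1}(D'\tilde f,h)\le L_{A,1}\big(D(\tilde f\circ W),h\circ W\big)\qquad\text{for all }\tilde f,h\in\cM .
\]
If $F,f$ satisfy (i)--(iii) for $(A',D')$, then $F\circ W$ and $f\circ W$ satisfy them for $(A,D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The upper bound follows from Theorem~\ref{theo:upper}, since no loss exceeds $1$. For the lower bound, the pilot $\tilde f\equiv0$ is compatible with both $f\equiv0$ and $f\equiv\epsilon$. Hence $V_{A,q}\ge\epsilon/2$.

Next, let $\delta>0$, $s\triangleq\min\{1,\delta/(2\delta_0)\}$ and $D\in\cD(Q)$. Apply Theorem~\ref{theo:lower} to the defense $\tilde f\mapsto1\wedge s^{-1}D(s\tilde f)$. By (i), (ii) and \eqref{eq:triangle},
\begin{equation}\label{eq:ideal}
 L^*_{A,q}(f)\le L_{A,q}(F,f)\le\delta_0+(dQ)^{-9}\le2\delta_0 .
\end{equation}
Thus $L^*_{A,q}(sf)\le\delta$, while $L_{A,q}(D(sf),sf)\ge s/100$ by (iii). We conclude that $V_{A,q}\ge\max\{\epsilon/2,s/100\}$, and \eqref{eq:k} gives \eqref{eq:main}.
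\end{proof}

\begin{remark}
The same factor $\kappa$ appears in classification with deterministic labels. For $\{0,1\}$-valued functions, $D_3$ is a majority vote and Theorem~\ref{theo:upper} applies with $q=1$. For the lower bound, replace $F_\Pi,f_\Pi$ in Lemma~\ref{lem:hidden} by $F'=1_{\{F_\Pi>t\}}$ and $f'=1_{\{f_\Pi>t\}}$, with $t\sim\mathrm{Unif}(0,1)$. Inequalities \eqref{eq:twocases}--\eqref{eq:mecke} remain valid, since they use only points where $F_\Pi\in\{0,1\}$. Also $\E L_{A,1}(F',F')\le2\delta_0$. By Markov's inequality, some realization has $L_{A,1}(F',f')\le401\delta_0$ and $L_{A,1}(Df',f')\ge1/100$.
\end{remark}

Theorem~\ref{theo:lower} also limits local averaging estimators, regardless of the sample size.

\begin{corollary}\label{cor:linear}
Under Assumption~\ref{ass:setting}, let $\hat f(x)=\sum_{i=1}^nw_i(x)Y_i$, where the weights depend only on $x,X_1,\dots,X_n$ and satisfy $\sum_i|w_i(x)|\le B$ with $B\ge1$. For every $n$, there is $f\in\cM$ such that
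\[
 L^*_{A,q}(f)\le C_q\log^\gamma(dB)/\kappa\qquad\text{and}\qquad R_{A,q}(\hat f,f)^{1/q}\ge1/200 .
\]
\end{corollary}

\begin{proof}
Let $\bar f(x)\triangleq\E\sum_iw_i(x)f(X_i)$ be the mean of $\hat f(x)$. One query to $f$ gives an unbiased estimate of $\bar f(x)$ bounded by $B$: simulate the design, select $i$ with probability proportional to $|w_i(x)|$, and reweight $f(X_i)$. Let $D$ average $Q=\lceil(200B)^2\rceil$ independent such estimates and clip to $[0,1]$. Then $L_{A,1}(Df,f)\le L_{A,1}(\bar f,f)+1/200$. By Jensen's inequality, $L_{A,1}(\bar f,f)\le R_{A,q}(\hat f,f)^{1/q}$. Apply Theorem~\ref{theo:lower} and \eqref{eq:ideal}.
\end{proof}

\section{Discussion}\label{sec:discuss}

With unrestricted computation, adversarial regression costs the standard error plus the ideal adversarial loss. For a defense with a polynomial number of model evaluations, the second term is multiplied by the Banach--Mazur distance of the attack norm, up to logarithmic factors. In the worst case, such a defense can hardly do better than enclose the perturbation set in an ellipsoid and smooth with Gaussian noise.

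The lower bound is a worst-case statement about black-box access. For the cube with $p\ge2$, the random pilot has $(dQ)^{O(q)}$ simple terms on average, and anyone who can read its parameters can remove the cuts. A defense that improves substantially on smoothing must therefore use the internal structure of the model, retrain it, or rely on more than its accuracy and the existence of a robust predictor.

We have not determined the exact power of the logarithm in \eqref{eq:main}. For $\ell_\infty$-attacks, we also do not know where the budget for a dimension-free guarantee lies between $\exp(cd^{1/3})$ and $\exp(C\sqrt d\log d)$. Finally, our lower bound for a general norm uses a Gaussian design matched to that norm, and we do not know whether it holds under the uniform design for all small radii.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

Throughout the Appendix, \eqref{eq:position} holds, $X\sim\mu$, and $\bar X\triangleq X+Z$ with an independent $Z\sim N(0,I_d)$. Given $\bar X=y$, the law of $X$ is $\mu_y$.

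\section{Proof of Theorem~\ref{theo:upper}}

\subsection{Technical lemmas}

The first lemma turns a robust predictor into a function with a small gradient.

\begin{lemma}\label{lem:regular}
Let $f,g\in\cM$ and $\Delta(x)\triangleq\sup_{x'\in A(x)}|g(x')-f(x)|$. There is a Lipschitz function $G\in\cM$ such that, almost everywhere,
\[
 |G-f|\le\Delta,\qquad h_K(\nabla G)\le2\Delta,\qquad \|\nabla G\|\le2\kappa\Delta .
\]
\end{lemma}

\begin{proof}
Put $g_s(x)\triangleq\sup\{g(z):z\in(x+sK)\cap\Omega\}$ and $G(x)\triangleq\int_0^1g_s(x)\,ds$. For $s\le1$ we have $|g_s-f|\le\Delta$, so $|G-f|\le\Delta$.

Let $x,x'\in\Omega$ with $x'-x\in tK$, where $0<t\le1$. For $s\ge t$ we have $g_s(x')\ge g_{s-t}(x)$. For $s<t$ we have $g_s(x')\ge g(x')\ge f(x)-\Delta(x)$. Hence
\[
 G(x')\ge G(x)-\int_{1-t}^1g_s(x)\,ds+t\{f(x)-\Delta(x)\}\ge G(x)-2t\Delta(x).
\]
Since $\Delta\le1$ and $\Omega$ is convex, $G$ is Lipschitz. At interior points of differentiability, letting $t\to0$ and using the symmetry of $K$ gives $h_K(\nabla G)\le2\Delta$. Finally, $\|w\|\le\kappa h_K(w)$ by \eqref{eq:position}.
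\end{proof}

The second lemma explains why three evaluations suffice.

\begin{lemma}\label{lem:median}
Let $\|x'-x\|\le1$, let $h(y,U)\ge0$ be measurable, and let $(Z_j,U_j)$, $j=1,2,3$, be independent copies of $(Z,U)$, with $U$ independent of $Z$. Then
\[
 \E\big[\operatorname{median}_j\,h(x'+Z_j,U_j)\big]^q\le3e\;\E\,h(x+Z,U)^q .
\]
\end{lemma}

\begin{proof}
The density of $N(x',I_d)$ with respect to $N(x,I_d)$ has second moment $e^{\|x'-x\|^2}\le e$. The median exceeds $t$ only if two of the three values do. By independence and the Cauchy--Schwarz inequality, this has probability at most
\[
 3\,\Prob\{h(x'+Z,U)>t\}^2\le3e\,\Prob\{h(x+Z,U)>t\}.
\]
Integrate against $qt^{q-1}\,dt$.
\end{proof}

We also use two classical facts. The contraction theorem of \citet{Caffarelli2000} states that if a probability measure has a log-concave density with respect to $N(0,I_d)$, then the Brenier map from $N(0,I_d)$ to that measure is $1$-Lipschitz. It applies to $\mu_y$, and we denote the map by $\Phi_y$. The Maurey--Pisier inequality \citep{Pisier1986} states that for Lipschitz $\varphi$ and an independent copy $Z'$ of $Z$,
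\begin{equation}\label{eq:pisier}
 \E|\varphi(Z)-\varphi(Z')|^q\le(\pi/2)^q\,\E|\ip{\nabla\varphi(Z)}{Z'}|^q\le(\pi\sqrt q/2)^q\,\E\|\nabla\varphi(Z)\|^q .
\end{equation}

\subsection{Completing the proof}

Let $X^\circ$ have law $\mu_{\bar X}$ given $(X,\bar X)$. Then $X$ and $X^\circ$ are independent with the same law given $\bar X$, and $X^\circ\sim\mu$. The distance from the median of three numbers to $f(x)$ is at most the median of their distances to $f(x)$. Applying Lemma~\ref{lem:median} for each $x$ and $x'\in A(x)$, with $U$ the randomness used to sample from $\mu_y$, gives
\begin{equation}\label{eq:clean}
 L_{A,q}^q(D_3\tilde f,f)\le3e\;\E|\tilde f(X^\circ)-f(X)|^q .
\end{equation}

Fix $g\in\cM$, and take $\Delta$ and $G$ from Lemma~\ref{lem:regular}. Since $\mu_y$ has a density, the chain rule applies almost everywhere to $G\circ\Phi_y$. It gives $\|\nabla(G\circ\Phi_y)\|\le2\kappa\,\Delta\circ\Phi_y$. Using \eqref{eq:pisier} conditionally on $\bar X$, we obtain
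\[
 \big\{\E|G(X^\circ)-G(X)|^q\big\}^{1/q}\le\pi\sqrt q\,\kappa\,\|\Delta\|_q .
\]
By Minkowski's inequality,
\[
 \big\{\E|\tilde f(X^\circ)-f(X)|^q\big\}^{1/q}\le\|\tilde f-f\|_q+2\|f-G\|_q+\pi\sqrt q\,\kappa\,\|\Delta\|_q\le\|\tilde f-f\|_q+6\sqrt q\,\kappa\,\|\Delta\|_q .
\]
Now $\|\Delta\|_q=L_{A,q}(g,f)$ and $(3e)^{1/q}\le9$. Substituting into \eqref{eq:clean} and taking the infimum over $g$ proves the theorem. \qed

\section{Proof of Theorem~\ref{theo:many}}

We apply the low-degree method of \citet{Linial1993} under each $\mu_y$. Write $\|\cdot\|_{(y)}$ for the $L_2(\mu_y)$-norm, and $L^{(y)}$ for the loss \eqref{eq:loss} with $q=2$ and design $\mu_y$. Fix $g\in\cM$, and take $\Delta$ and $G$ from Lemma~\ref{lem:regular}. The defense will not depend on $g$.

\subsection{Approximation under $\mu_y$}

Let $(\chi_s)_{s\in\mathbb N^d}$ be the orthonormal Hermite basis, and write $|s|=\sum_is_i$. The Brenier map $\Phi_y$ is invertible almost everywhere, so the functions $\chi_s\circ\Phi_y^{-1}$ form an orthonormal basis of $L_2(\mu_y)$. Let $\varphi\triangleq G\circ\Phi_y$ have Hermite coefficients $\varphi_s$. Since $\Delta\le1$,
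\[
 \sum_s|s|\,\varphi_s^2=\E\|\nabla\varphi(Z)\|^2\le4\kappa^2 .
\]
Thus $I\triangleq\{s:|s|\le4\kappa^2/\rho^2\}$ satisfies $\sum_{s\notin I}\varphi_s^2\le\rho^2$ and $|I|\le(d+1)^{4\kappa^2/\rho^2}$.

For $\ell_\infty$-attacks on the cube, a smaller set suffices. Here $h_K(w)=\|w\|_1/\sqrt d$, the measure $\mu_y$ is a product, and $\Phi_y$ acts coordinatewise. Hence $\|\nabla\varphi\|_1\le2\sqrt d$. Let $\|s\|_0$ count the nonzero entries of $s$, and let $Z^{(i)}$ be $Z$ with its $i$th coordinate resampled. Using $0\le\varphi\le1$ and the one-dimensional case of \eqref{eq:pisier} with $q=1$, we get
\[
 \sum_s\|s\|_0\,\varphi_s^2=\frac12\sum_{i=1}^d\E\{\varphi(Z)-\varphi(Z^{(i)})\}^2\le\frac\pi4\,\E\|\nabla\varphi(Z)\|_1\le2\sqrt d .
\]
In this case we keep in $I$ only the indices with $\|s\|_0\le2\sqrt d/\rho^2$. Then $|I|\le(1+4d^2/\rho^2)^{2\sqrt d/\rho^2}$.

In both cases, the orthogonal projection $P_y$ onto the span of $\{\chi_s\circ\Phi_y^{-1}:s\in I\}$ satisfies
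\begin{equation}\label{eq:approx}
 \|f-P_yf\|_{(y)}\le\|f-G\|_{(y)}+\|G-P_yG\|_{(y)}\le\|\Delta\|_{(y)}+\sqrt2\,\rho .
\end{equation}

\subsection{Completing the proof}

For a given $y$, estimate each coefficient $\E\{\tilde f(\Phi_y(Z))\chi_s(Z)\}$, $s\in I$, by its average over one common sample of $\lceil|I|/\rho^2\rceil$ Gaussian vectors. Each summand has variance at most $1$. The resulting expansion $\hat p_y$ therefore satisfies $\E\|\hat p_y-P_y\tilde f\|_{(y)}^2\le\rho^2$.

Let $p_y$ be $\hat p_y$ clipped to $[0,1]$, and let $\hat g_y\in\cM$ minimize $L^{(y)}(\cdot,p_y)$ to within $\rho$. This needs no further queries. The choice can be made measurably. Indeed, $L^{(y)}(h,p)$ is continuous in $(y,p)$ on the separable space $\R^d\times(\cM,\|\cdot\|_1)$, uniformly in $h\in\cM$, so a fixed countable list contains a near-minimizer for every $(y,p)$.

On input $x'$, the defense returns the median of three independent copies of $\hat g_{x'+Z}(x')$. Its budget is $3\lceil|I|/\rho^2\rceil$, which satisfies the stated bounds.

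By \eqref{eq:plugin} applied to $\mu_y$, and by \eqref{eq:approx},
\begin{equation}\label{eq:window}
\begin{split}
 L^{(y)}(\hat g_y,f)&\le\|\Delta\|_{(y)}+2\|\hat p_y-f\|_{(y)}+\rho\\
 &\le3\|\Delta\|_{(y)}+2\|\tilde f-f\|_{(y)}+2\|\hat p_y-P_y\tilde f\|_{(y)}+(1+2\sqrt2)\rho .
\end{split}
\end{equation}
For each $x$, apply Lemma~\ref{lem:median} to $h(y,U)=\sup_{z\in A(x)}|\hat g_y(z)-f(x)|$, where $U$ is the Gaussian sample used to build $\hat g_y$. This function bounds the error of $\hat g_y$ at every $x'\in A(x)$. Hence
\[
 L_{A,2}^2(D\tilde f,f)\le3e\;\E\sup_{z\in A(X)}|\hat g_{\bar X}(z)-f(X)|^2=3e\;\E\big\{L^{(\bar X)}(\hat g_{\bar X},f)\big\}^2 .
\]
The measures $\mu_{\bar X}$ average to $\mu$. By \eqref{eq:window} and Minkowski's inequality,
\[
 L_{A,2}(D\tilde f,f)\le3\big(3\|\Delta\|_2+2\|\tilde f-f\|_2+6\rho\big).
\]
Taking the infimum over $g$ proves the theorem. \qed

\end{document}
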